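\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\gain}{\mathcal{G}}
\newcommand{\rows}{\mathcal{W}}

\title{Transfer Learning with New Inputs of Arbitrary Distribution:\\ An Algorithm without Negative Transfer for Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After new sensors are installed, a regression model must be fitted from a few observations that contain all the inputs and many older observations that contain only some. \citet{sil} proved that pooling the two datasets is never worse than least squares on the new data, provided that the noise variances are known and the missing inputs are standard Gaussian and independent of the old ones. We remove these conditions. For the linear model with Gaussian noise, we give a closed-form estimator without hyperparameters whose expected error is at most that of least squares at every test input. This holds for every joint distribution of old and new inputs under which least squares is defined, with no moment conditions. One historical observation and one more new observation than there are inputs suffice, and this threshold is sharp. A second estimator keeps the finite-sample guarantee and, under six moments, attains the variance reduction of an oracle as the datasets grow. A minimax bound shows that the leading constant cannot be improved. To our knowledge, earlier guarantees of this kind needed Gaussian new inputs or oracle weights, or were only asymptotic.
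\end{abstract}

\section{Introduction}
A hospital or a factory that upgrades its measuring equipment ends up with two datasets. The historical (source) dataset is large but lacks the new measurements. The recent (target) dataset has every input but few observations. One can always discard the source and apply ordinary least squares (OLS) to the target. A method that uses the source should at least match this baseline. When it does not, we speak of negative transfer.

\citet{sil} named this problem incremental input transfer learning. Their main theorem states that a weighted least-squares fit to both datasets, the data-pooling estimator, has no negative transfer at any test input. The theorem needs the true noise variances. It also needs the unobserved inputs to be centered, Gaussian and independent of the historical ones. Their algorithm estimates the variances and the mean, which the theorem does not cover, and their experiments show negative transfer for correlated inputs and for interaction terms. They leave these issues open.

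We show that a different estimator avoids negative transfer without any of these assumptions. Our contributions are the following:
\begin{itemize}
\item We give a fully data-driven estimator, with the computational cost of OLS, that has no negative transfer whatever the common distribution of the inputs. It also tolerates any shift in the historical inputs when the new inputs follow an unknown Gaussian linear model (Theorem~\ref{thm:main}).
\item We give a calibrated version that has no negative transfer in finite samples and whose gain converges to that of an oracle (Theorem~\ref{thm:cal}).
\item We prove that the required target size and the limiting constant are optimal. We also prove that our guarantees, which average over the new inputs of the target, cannot hold conditionally on them (Proposition~\ref{prop:sharp}).
\end{itemize}

\section{Related Work}

\textbf{Transfer Learning:}
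We measure performance by the transfer gain of \citet{obst}. \citet{cos} and \citet{han} borrow from a possibly biased source by shrinkage. Their improvements are of James--Stein type and concern the error averaged over test inputs, while we require an improvement at each input. Combining Gaussian samples with a common mean or common coefficients and unknown variances is a classical problem \citep{gd,bc,kub}. Those results need an unbiased Gaussian estimator from the source, which is unavailable when the omitted inputs are non-Gaussian or depend on the observed ones.

\textbf{Heterogeneous Transfer Learning:}
\citet{wei} fill in the missing inputs with a learned mapping. \citet{zheng} combine imputation with importance weighting, for several sources and in high dimension, and prove convergence rates for sub-Gaussian inputs. Such rates do not order two estimators at a given sample size.

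\textbf{Missing data:}
The closest finite-sample work is by \citet{con}. In a Gaussian linear model for the missing inputs, also studied by \citet{gm}, he derives exact variances for a corrected least-squares estimator and compares them with OLS. For general input distributions, \citet{rrz}, \citet{cc} and \citet{ad} obtain asymptotic variances no larger than that of the complete-case estimator. The form of our estimators, a complete-case fit minus a weighted contrast between the two datasets, comes from this literature. What is new is the choice of weight and the finite-sample guarantee for all input distributions.

\textbf{Control variates:}
\citet{cf} study such corrections in general. Their improvement is exact for oracle weights and asymptotic for estimated weights. The distinction matters: \citet{mani} show that estimating the weight can make prediction-powered inference worse than its baseline. Our proofs combine two standard tools, the Gaussian identities used in shrinkage estimation \citep{jb} and the variance of a sample drawn without replacement \citep{coch}.

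\section{A linear model with arbitrary old and new inputs}
\label{sec:model}

We split $n=n_S+n_T$ observations into a source set $S$ and a target set $T$. The $n\times d_T$ input matrix is $W=(X,Z)$. The block $X$ holds the $d_S$ historical inputs, where $1\le d_S<d_T$, and has rows $u_i^\top$. The block $Z$ holds the new inputs. The labels are
\begin{equation}
Y=W\theta+w=X\theta'+Z\theta''+w,\qquad w\sim\mathcal N(0,\sigma^2I_n)\ \text{independent of }W,
\end{equation}
with $\theta$ and $\sigma>0$ unknown. Subscripts select rows. We observe $(W_T,Y_T)$ and $(X_S,Y_S)$, but not $Z_S$. We work under either of two assumptions.

\begin{itemize}
\item[(A)] \emph{Arbitrary distribution.} The rows of $W$ are exchangeable, for example i.i.d., and $W_T$ has rank $d_T$ almost surely.
\item[(B)] \emph{Arbitrary shift.} The matrix $X$ is fixed, $X_T$ has rank $d_S$, and $Z=X\Gamma+F$. The rows of $F$ are i.i.d.\ $\mathcal N(0,\Psi)$, and $\Gamma$ and $\Psi\succ0$ are unknown.
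\end{itemize}

Assumption (A) allows unknown means, heavy tails, non-linear dependence, and new inputs that are interactions with the old ones. Its rank condition only says that OLS is defined. The model of \citet{sil}, with the new inputs drawn from the same law in both datasets, is the case $\Gamma=0$, $\Psi=I$ of (B). Under (B) we write $\sigma_S^2=\sigma^2+\theta''^\top\Psi\theta''$.

Let $\II$ consist of the first $d_S$ columns of $I_{d_T}$, so that $X=W\II$. For a row vector $x$ of inputs, $x'=x\II$ is its historical part. We write $\preceq$ for the positive semi-definite order. The symbol $\rows$ denotes the unordered collection of rows of $W$ under (A), and $W$ itself under (B).

\textbf{Basic estimator:}
The baseline, its residual sum of squares and its degrees of freedom are
\[
\hat\theta_T=(W_T^\top W_T)^{-1}W_T^\top Y_T,\qquad Q=\|Y_T-W_T\hat\theta_T\|^2,\qquad \nu=n_T-d_T.
\]
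Unless stated otherwise, $\nu\ge1$ and $n_S\ge1$.

\section{Residual-pooling estimator}
We first define a class of corrections to the basic estimator. We then describe the correction that an oracle would use, and finally select two members of the class.

\subsection{The residual correction}
Regress all $n$ labels on the historical inputs, and set
\[
G=X^\top X,\qquad P=XG^{-1}X^\top,\qquad e=(I-P)Y,\qquad R=\|e\|^2,\qquad h=\max_i P_{ii}.
\]
For a set $L$ of observations, let $G_L=X_L^\top X_L$. The largest leverage $h$ satisfies $u_iu_i^\top\preceq hG$ for all $i$. Hence
\begin{equation}\label{eq:M}
M:=\sum_{i=1}^n e_i^2u_iu_i^\top\preceq hRG.
\end{equation}

Let $J$ be a pilot set formed by the first $k$ source observations, where $0\le k<n_S$. Let $L$ contain the other $m=n-k$ observations. We compare the target residuals with those in $L$ through
\[
D=\sum_{i\in T}u_ie_i-\frac{n_T}{m}\sum_{i\in L}u_ie_i.
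\]
If $J$ is empty, then $D=X_T^\top e_T$, because $X^\top e=0$.

A \emph{weight} is a measurable rule that assigns a symmetric $d_S\times d_S$ matrix $K(r)$ to each $r>0$. It may depend on the pilot pairs $(u_j,e_j)_{j\in J}$ and on the unordered collection of all the $u_i$, but on no other data. We require $r\|K(r)\|$ to be bounded by a constant that depends only on $X$. The corresponding estimator is
\begin{equation}\label{eq:class}
\hat\theta_K=\hat\theta_T-\frac{Q}{\nu+2}\,\II K(R)D.
\end{equation}

\begin{proposition}\label{prop:unbiased}
Under (A), $\E[\hat\theta_K\mid\rows]=\theta$ for every weight. Under (B) with $J$ empty, $\E[\hat\theta_K-\hat\theta_T]=0$.
\end{proposition}

All proofs are in Appendix~\ref{app}.

\subsection{The relationship with the oracle correction}
\label{sec:oracle}
Suppose that (A) holds and the rows are i.i.d.\ with finite fourth moments. Define
\[
\beta=\E[u_iu_i^\top]^{-1}\E[u_iY_i],\qquad \xi_i=Y_i-u_i^\top\beta,\qquad \Omega=\E[\xi_i^2u_iu_i^\top].
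\]
An oracle could use the centered contrast $\sum_{i\in T}u_i\xi_i-(n_T/n)\sum_{i=1}^nu_i\xi_i$. Its variance is $(n_Tn_S/n)\Omega$, and its covariance with $\hat\theta_T$ is $\sigma^2(n_S/n)\II$. Subtracting the best linear function of this contrast lowers the variance of $x\hat\theta_T$ by
\begin{equation}\label{eq:oracle}
\gain^*(x)=\sigma^4\Big(\frac1{n_T}-\frac1n\Big)x'\Omega^{-1}x'^\top.
\end{equation}
This is also the asymptotic gain of the estimator of \citet{cc} with a linear working model. It suggests taking $K$ close to $(n/n_T)M^{-1}$. However, $M$ depends on the individual target residuals, so this choice is not a weight.

\subsection{The residual-pooling algorithm}
Our first estimator, $\hat\theta_{\rm RP}$, replaces $M$ by its upper bound \eqref{eq:M}. It uses no pilot set and the weight
\begin{equation}\label{eq:K1}
K(r)=\frac{n-d_S}{n_Thr}\,G^{-1}.
\end{equation}
Algorithm~\ref{alg} computes it in $O(nd_S^2+n_Td_T^2)$ operations.

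\begin{algorithm}[h]
\caption{Residual-pooling estimator}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} source data $(X_S,Y_S)$, target data $(W_T,Y_T)$
\State Regress $Y_T$ on $W_T$ to obtain $\hat\theta_T$ and $Q$.
\State Regress $Y$ on $X$ to obtain $G$, $e$, $R$ and $h$.
\State $\hat\sigma^2\gets Q/(\nu+2)$ and $\hat\sigma_S^2\gets R/(n-d_S)$.
\State \textbf{Return} $\hat\theta_{\rm RP}=\hat\theta_T-\dfrac{\hat\sigma^2}{\hat\sigma_S^2\,n_Th}\,\II G^{-1}X_T^\top e_T$.
\end{algorithmic}
\end{algorithm}

The bound \eqref{eq:M} typically loses a factor $nh\ge d_S$. Our second estimator, $\hat\theta_{\rm CRP}$, recovers it by calibrating the weight on a pilot set. Write
\[
G^{-1/2}MG^{-1/2}=h\Big(RI-\sum_{i=1}^ne_i^2N_i\Big),\qquad N_i=I-h^{-1}G^{-1/2}u_iu_i^\top G^{-1/2}.
\]
Since $0\preceq N_i\preceq I$, truncating the residuals in the sum can only enlarge the right side, which makes the correction more cautious. The truncated sum can then be estimated from the pilot with a variance bound that holds for all data. For $n_S\ge2$, set
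\[
k=\lfloor n_S^{9/10}\rfloor,\qquad \tau=n_S^{1/6},\qquad \lambda=2\sqrt{d_S}\,n_S^{-1/3},
\]
and define $\hat\theta_{\rm CRP}$ by the weight
\begin{equation}\label{eq:K2}
K(r)=\frac{m-1}{n_Thr}\,G^{-1/2}\hat B(r)^{-1}G^{-1/2},\qquad
\hat B(r)=\lambda I+\Big[I-\frac nk\sum_{j\in J}\min\Big\{\frac{e_j^2}{r},\frac\tau n\Big\}N_j\Big]_+.
\end{equation}
Here $[\cdot]_+$ replaces negative eigenvalues by zero.

\section{Transfer gain of residual-pooling}
Let $x$ be a fixed test input with label $Y_0=x\theta+w_0$, where $w_0\sim\mathcal N(0,\sigma^2)$ is independent of the data. The transfer gain of an estimator $\hat\theta$ is $\gain(x)=\E[\gain(x\mid\rows)]$, where
\[
\gain(x\mid\rows)=\E\big[(Y_0-x\hat\theta_T)^2-(Y_0-x\hat\theta)^2\,\big|\,\rows\big].
\]
This is the usual difference of generalization errors when the error of OLS is finite. Conditioning first keeps the gain of our estimators meaningful when that error is infinite.

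Let $\zeta\sim\sigma^2\chi_4^2$ be independent of everything else, and put $R^*=R+\zeta$. This variable appears only in the analysis.

\begin{proposition}\label{prop:gain}
Under (A), for every weight and every $x$, the gain of $\hat\theta_K$ satisfies
\begin{equation}\label{eq:gain}
\gain(x\mid\rows)\ge\frac{\nu\sigma^4}{\nu+2}\Big(1-\frac{n_T}{m}\Big)\,
x'\,\E\Big[2K(R^*)-\frac{n_T}{m-1}K(R^*)MK(R^*)\,\Big|\,\rows\Big]x'^\top.
\end{equation}
\end{proposition}

The matrix $(W_T^\top W_T)^{-1}$, which cannot be controlled without assumptions on the inputs, does not appear in \eqref{eq:gain}. Estimating the weight from the same labels as $\hat\theta_T$ does create extra covariance terms. For our class of weights, each of them is linear in the centered indicator of $T$, so they cancel exactly under exchangeability. Applying the proposition to \eqref{eq:K1}, with a parallel argument for (B), gives our main result.

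\begin{theorem}\label{thm:main}
Let $n_T\ge d_T+1$ and $n_S\ge1$, and assume (A) or (B). For all $\theta$, $\sigma$ and $x$, the gain of $\hat\theta_{\rm RP}$ satisfies
\begin{equation}\label{eq:main}
\gain(x)\ge\frac{\nu}{\nu+2}\,\frac{\sigma^4}{n_T}\,\E\bigg[\frac{\|X_SG^{-1}x'^\top\|^2}{h\,s^2}\bigg],
\qquad s^2=\frac{\|(I-P)Z\theta''\|^2+(n-d_S+4)\sigma^2}{n-d_S}.
\end{equation}
In particular,
\[
\E[(Y_0-x\hat\theta_{\rm RP})^2]\le\E[(Y_0-x\hat\theta_T)^2].
\]
Under (A), the gain is strictly positive whenever $x'\ne0$. The same holds under (B) if $X_S$ has rank $d_S$.
\end{theorem}

The user does not need to know which assumption holds. If the historical inputs include an intercept, then $x'\ne0$ for every test input. For well-behaved inputs and $n_S\ge n_T$, the bound \eqref{eq:main} has the order $1/n_T$ of the oracle gain, divided by $nh$. The calibrated estimator removes this factor.

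\begin{theorem}\label{thm:cal}
Let $n_T\ge d_T+1$ and $n_S\ge2$, and assume (A).
\begin{itemize}
\item[(a)] For all $\theta$, $\sigma$ and $x$, the gain of $\hat\theta_{\rm CRP}$ satisfies
\begin{equation}\label{eq:cal}
\gain(x)\ge\Big(1-\frac{n_S^{-1/15}}2\Big)\frac{\nu\sigma^4}{\nu+2}\,\frac{(m-n_T)(m-1)}{m\,n_T}\,
\E\big[x'(M+h\rho G)^{-1}x'^\top\big],
\end{equation}
where $\rho=\lambda R^*+\zeta+\sum_i(e_i^2-\tau R^*/n)_+$. The gain is thus non-negative, and strictly positive if $x'\ne0$.
\item[(b)] Fix $\theta$ and $\sigma$, and let the rows be i.i.d.\ from a fixed law with finite sixth moments. As $n_S\to\infty$, with any target sizes $d_T<n_T\le n_S$,
\[
\gain(x)\ge(1-o(1))\,\frac{\nu}{\nu+2}\,\gain^*(x),
\]
where the $o(1)$ term does not depend on $x$.
\end{itemize}
\end{theorem}

Part (b) does not require the target to grow. With $n_T=d_T+18$, for instance, the limiting guarantee is $90\%$ of the oracle gain. If also $n_T\to\infty$, the full oracle gain is attained, so the finite-sample guarantee costs nothing to first order.

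\section{Comparison with data-pooling and lower bounds}

\subsection{An unknown mean of the new input}
Let the only historical input be an intercept. Let there be one new input, Gaussian with unit variance and unknown mean, and let $n_T\ge4$. The algorithm of \citet{sil} centers this input at its target average. With the true variances as weights, it predicts $x\hat\theta_T-\omega(\bar Y_T-\bar Y_S)$, where $\omega=(n_S/\sigma_S^2)/(n_S/\sigma_S^2+n_T/\sigma^2)$. The covariance of $x\hat\theta_T$ and $\bar Y_T$ is $\sigma^2/n_T$, so its gain is
\[
\frac{2\omega\sigma^2}{n_T}-\omega^2\sigma_S^2\Big(\frac1{n_T}+\frac1{n_S}\Big)\ \longrightarrow\ \frac{\sigma^2-(\theta'')^2}{n_T}\qquad(n_S\to\infty).
\]
The limit is negative whenever $|\theta''|>\sigma$, and it is unbounded below. A different estimator is therefore needed even in this simple case. Here $h=1/n$, and Theorem~\ref{thm:main} with Jensen's inequality gives, for $\hat\theta_{\rm RP}$,
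\[
\gain(x)\ge\frac{\nu}{\nu+2}\Big(\frac1{n_T}-\frac1n\Big)\frac{\sigma^4}{\sigma_S^2+4\sigma^2/(n-1)}>0.
\]

\subsection{Sharpness of the guarantees}
The next result applies to any measurable estimator $\tilde\theta$, biased or not.

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{itemize}
\item[(a)] Let $n_T=d_T$. If $\tilde\theta$ has non-negative gain for all $x$, $\theta$, $\sigma$ and all laws satisfying (A), then $\tilde\theta=\hat\theta_T$ almost surely.
\item[(b)] Fix $\sigma$, $x\ne0$, $X_S$ and a matrix $W_T$ of rank $d_T$. Suppose that under (B), conditionally on $W_T$, the gain of $\tilde\theta$ at $x$ is non-negative for all $\theta$, $\Gamma$ and $\Psi$. Then $x\tilde\theta=x\hat\theta_T$ almost surely.
\item[(c)] Fix $\sigma$, $\theta''\ne0$ and $x=(1,0,\dots,0)$, and let $n_T\ge d_T+2$. Consider i.i.d.\ rows $(u^\top,z^\top)$ with $u\sim\mathcal N(0,I)$ and $z\mid u\sim\mathcal N(\Gamma^\top u,I)$. The gain of every $\tilde\theta$ satisfies
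\[
\inf_{\theta',\Gamma}\gain(x)\le\gain^*(x)+c_0\,n_T^{-3/2},
\]
where $c_0$ depends only on $\sigma$, $\theta''$ and $d_T$.
\end{itemize}
\end{proposition}

Part (a) shows that the condition $n_T\ge d_T+1$ is necessary. Part (b) concerns a difference from the theorem of \citet{sil}, which holds conditionally on $W_T$. Once $\Gamma$ is unknown, only OLS itself has such a conditional guarantee.

In the family of part (c), the law of $(u_i,\xi_i)$ does not depend on $(\theta',\Gamma)$. Since $e=(I-P)\xi$, neither $\gain^*(x)$ nor the bound \eqref{eq:cal} depends on them. Thus $\hat\theta_{\rm CRP}$ attains the best worst-case gain at this $x$ to first order, as $n_T\to\infty$ with $n_S\ge n_T$.

\section{Conclusion}
Historical data can improve least squares at every test input without knowledge of the noise level, of the input distribution, or of the relation between old and new inputs. This is possible exactly when the target has at least one residual degree of freedom. It is also compatible with attaining the oracle gain in large samples.

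\textbf{Limitations:}
Our results rely on three conditions:
\begin{enumerate}
\item a linear model with the same coefficients and the same Gaussian noise in both datasets;
\item either (A) or (B), so that a shift combined with non-linear dependence is not covered;
\item a target design of full rank almost surely, which excludes, for example, an i.i.d.\ binary input.
\end{enumerate}
When $\Gamma=0$ and the variances are known, data-pooling uses that knowledge and can gain more than our estimators. We leave the estimate of $\theta''$ unchanged and do not claim semiparametric efficiency in every direction. The constants in \eqref{eq:K2} are chosen to need only six moments, and the resulting bound converges slowly. We report no experiments.

\appendix
\section{Proofs and derivations}\label{app}

\subsection{Two standard facts}
Let $\zeta_j\sim\sigma^2\chi_j^2$ denote a variable independent of everything else. The following identities are classical \citep{jb}. We include a short proof.

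\begin{lemma}\label{lem}
Let $Q\sim\sigma^2\chi^2_\nu$. Let $v\sim\mathcal N(\mu,\sigma^2\Pi_1)$, where $\Pi_1$ is an orthogonal projector with $\Pi_1\mu=\mu$. For bounded measurable $\varphi$,
\begin{align}
\E[v\,\varphi(\|v\|^2)]&=\mu\,\E\varphi(\|v\|^2+\zeta_2),\label{eq:v1}\\
\E[vv^\top\varphi(\|v\|^2)]&=\sigma^2\Pi_1\,\E\varphi(\|v\|^2+\zeta_2)+\mu\mu^\top\E\varphi(\|v\|^2+\zeta_4).\label{eq:v2}
\end{align}
For measurable $\varphi$, whenever the left sides are integrable,
\begin{equation}\label{eq:Q}
\E[Q\varphi(Q)]=\nu\sigma^2\,\E\varphi(Q+\zeta_2),\qquad
\E[Q^2\varphi(Q)]=\nu(\nu+2)\sigma^4\,\E\varphi(Q+\zeta_4).
\end{equation}
\end{lemma}

\noindent\emph{Proof.}
Entry by entry, each side of \eqref{eq:v1} and \eqref{eq:v2} integrates $\varphi$ against a finite signed measure on $[0,\infty)$. By uniqueness of Laplace transforms, it suffices to take $\varphi(r)=\exp(-tr)$ with $t\ge0$. Reweighting the law of $v$ by $\exp(-t\|v\|^2)$ gives $\mathcal N(c\mu,c\sigma^2\Pi_1)$, where $c=(1+2t\sigma^2)^{-1}$. Since $\E\exp(-t\zeta_2)=c$ and $\E\exp(-t\zeta_4)=c^2$, both identities follow. For \eqref{eq:Q}, the density $f_\nu$ of $Q$ satisfies $qf_\nu(q)=\nu\sigma^2f_{\nu+2}(q)$, which we apply once and twice. $\square$

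\medskip
The second fact is the variance under sampling without replacement \citep[Chapter 2]{coch}. Let $b_1,\dots,b_p$ be fixed vectors with mean $\bar b$, where $p\ge2$. If $U$ is a uniformly random subset of size $\ell$, then $\sum_{i\in U}b_i$ has mean $\ell\bar b$ and covariance
\begin{equation}\label{eq:srs}
\frac{\ell(p-\ell)}{p(p-1)}\sum_{i=1}^p(b_i-\bar b)(b_i-\bar b)^\top\preceq\frac{\ell(p-\ell)}{p(p-1)}\sum_{i=1}^pb_ib_i^\top.
\end{equation}

\subsection{Proof of Propositions \ref{prop:unbiased} and \ref{prop:gain}}
Let $\Delta=\hat\theta_T-\hat\theta_K$. Expanding the squares gives
\begin{equation}\label{eq:expand}
\gain(x\mid\rows)=x\,\E\big[2(\hat\theta_T-\theta)\Delta^\top-\Delta\Delta^\top\,\big|\,\rows\big]x^\top.
\end{equation}

\textbf{Step 1: an orthogonal decomposition.}
In Steps 1 and 2 we fix $W$, $J$ and $T$, with $W_T$ of full rank, so that only the noise is random. Define the $d_T\times n$ matrix $A$ by $Ay=(W_T^\top W_T)^{-1}W_T^\top y_T$. Let $C$ be the $n\times d_S$ matrix with rows
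\[
\Big(1\{i\in T\}-\frac{n_T}{m}1\{i\in L\}\Big)u_i^\top.
\]
Then $\hat\theta_T=AY$, $D=C^\top e$, $AW=I$, $AX=\II$ and $AC=(1-n_T/m)\II$.

Let $\Pi$ be the orthogonal projector onto the vectors that are supported on $L$ and orthogonal to the columns of $X$. Let $\Pi_0$ be the orthogonal projector onto the vectors that are supported on $T$ and orthogonal to the columns of $W$. The second space has dimension $\nu$ and lies in the first. Moreover $A\Pi_0=0$ and $C^\top\Pi_0=0$.

For any $y$, the restriction of $(I-\Pi)y$ to $L$ is $X_LG_L^{-1}X_L^\top y_L$. Since $T\subset L$,
\begin{equation}\label{eq:free}
A(I-\Pi)y=\II G_L^{-1}X_L^\top y_L.
\end{equation}
The right side does not depend on which subset of $L$ is the target. Define
\[
\mu=\Pi W\theta,\qquad v=(\Pi-\Pi_0)Y,\qquad g=(I-P)(I-\Pi)Y,\qquad a=A(I-\Pi)Y-\theta.
\]
Because $\Pi P=0$, the decomposition $e=\Pi_0Y+v+g$ is orthogonal. Therefore
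\begin{equation}\label{eq:decomp}
Q=\|\Pi_0Y\|^2,\qquad R=Q+\|v\|^2+\|g\|^2,\qquad D=C^\top(v+g),\qquad \hat\theta_T-\theta=Av+a.
\end{equation}
The variables $Q\sim\sigma^2\chi_\nu^2$, $v\sim\mathcal N(\mu,\sigma^2(\Pi-\Pi_0))$ and $(I-\Pi)Y$ are independent. The last one determines $a$ and $g$. It also determines the function $K(\cdot)$, since $e_J=g_J$. As $Q\le R$, the matrix $QK(R)$ is bounded, so the moments below exist.

\textbf{Step 2: averaging over the noise.}
Write $\E_0$ for expectation given $(I-\Pi)Y$, and let $K_j=\E_0K(R+\zeta_j)$ for $j=2,4,6$. These matrices are bounded, because $\E(Q+\zeta_2)^{-1}=1/(\nu\sigma^2)$. For fixed $Q>0$, the matrix $K(R)$ is a bounded function of $\|v\|^2$. We substitute \eqref{eq:decomp}, apply \eqref{eq:v1} and \eqref{eq:v2} with $Q$ fixed, and then apply the first identity in \eqref{eq:Q}. This gives
\begin{align}
\E_0[QD^\top K(R)]&=\nu\sigma^2\big(\mu^\top CK_4+g^\top CK_2\big),\label{eq:mean}\\
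\E_0[Q(\hat\theta_T-\theta)D^\top K(R)]&=\nu\sigma^2\big(\sigma^2A\Pi CK_4+A\mu\mu^\top CK_6\notag\\
&\qquad\qquad+(A\mu g^\top+a\mu^\top)CK_4+ag^\top CK_2\big).\label{eq:cross}
\end{align}
The vector $D$ does not involve $Q$, so the second identity in \eqref{eq:Q} gives
\begin{equation}\label{eq:quad}
\E_0[Q^2K(R)DD^\top K(R)]=\nu(\nu+2)\sigma^4\,\E_0[K(R^*)DD^\top K(R^*)].
\end{equation}

\textbf{Step 3: averaging over the target set.}
Assume (A) and condition on $\rows$. The order of the rows is then uniformly random, and the noise is i.i.d.\ and independent of it. We may therefore keep $W$ fixed and draw the sets at random, independently of $w$. The set $J$ is uniform among the subsets of size $k$, and $T$ is uniform among the subsets of $L$ of size $n_T$. Almost surely, every such $W_T$ has full rank.

Fix $J$ and $(I-\Pi)Y$. The quantities $\Pi$, $\mu$, $g$ and $K_j$ are defined without reference to $T$. By \eqref{eq:free}, the quantities $A(I-\Pi)$, $a$ and $A\mu=\theta-A(I-\Pi)W\theta$ do not depend on $T$ either. The average of $C$ over $T$ is zero.

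It follows that \eqref{eq:mean} averages to zero. Since OLS is conditionally unbiased, this proves Proposition~\ref{prop:unbiased} under (A). For the same reason, every term of \eqref{eq:cross} except the first averages to zero. In the first term, $A\Pi C=AC-A(I-\Pi)C$ averages to $(1-n_T/m)\II$. Thus
\[
\E[(\hat\theta_T-\theta)\Delta^\top\mid\rows]=\frac{\nu\sigma^4}{\nu+2}\Big(1-\frac{n_T}m\Big)\II\,\E[K(R^*)\mid\rows]\,\II^\top.
\]

On the right side of \eqref{eq:quad}, we average over $T$ first, with $J$, $Y$ and $\zeta$ fixed. Then $K(R^*)$ is fixed, and $D$ is a centered sample sum of the vectors $u_ie_i$, $i\in L$. By \eqref{eq:srs},
\[
\E[\Delta\Delta^\top\mid\rows]\preceq\frac{\nu\sigma^4}{\nu+2}\Big(1-\frac{n_T}m\Big)\frac{n_T}{m-1}\,\II\,\E[K(R^*)MK(R^*)\mid\rows]\,\II^\top.
\]
Substituting the last two displays in \eqref{eq:expand} proves Proposition~\ref{prop:gain}.

Finally, assume (B) with $J$ empty. Then $e\sim\mathcal N(0,\sigma_S^2(I-P))$. Given $W$, equation \eqref{eq:mean} holds with $g=0$ and $\mu=(I-P)F\theta''$, and $K_4$ is a bounded function of $\|\mu\|$. Its right side is odd in $\mu$, whose law is symmetric. Hence $\E\Delta=0$. $\square$

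\subsection{Proof of Theorem \ref{thm:main}}
Here $m=n$ and $K(r)=cG^{-1}/r$, with $c=(n-d_S)/(n_Th)$. Since $\E[R^*\mid W]=(n-d_S)s^2$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E[c/R^*\mid W]\ge\frac1{n_Ths^2}.
\end{equation}

\textbf{Under (A).}
By \eqref{eq:M},
\[
\frac{n_T}{n-1}K(R^*)MK(R^*)\preceq\frac{n-d_S}{n-1}\,\frac R{R^*}\,K(R^*)\preceq K(R^*).
\]
The quantities $G$, $h$ and $s^2$ are functions of $\rows$. Proposition~\ref{prop:gain} and \eqref{eq:jensen} therefore give
\[
\gain(x\mid\rows)\ge\frac{\nu\sigma^4}{\nu+2}\,\frac{n_S}n\,\frac{x'G^{-1}x'^\top}{n_Ths^2},
\]
which is positive for $x'\ne0$. As $\E[G_S\mid\rows]=(n_S/n)G$, taking expectations yields \eqref{eq:main}.

\textbf{Under (B).}
We use Steps 1 and 2 of the previous proof conditionally on $W$. Now $\Pi=I-P$, $g=0$ and $\E[a\mid W]=-A\mu$. Each $K_j$ is a bounded function of $\|\mu\|$. By \eqref{eq:free},
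\[
A\Pi C=\Big(1-\frac{n_T}n\Big)\II-\II G^{-1}\Big(G_T-\frac{n_T}nG\Big)=\II G^{-1}G_S.
\]
Hence \eqref{eq:cross} becomes
\[
\E[Q(\hat\theta_T-\theta)D^\top K(R)\mid W]=\nu\sigma^2\big(\sigma^2\II G^{-1}G_SK_4+A\mu\mu^\top C(K_6-K_4)\big).
\]
The vector $A\mu=\theta-\II G^{-1}X^\top W\theta$ is an affine function of $PF\theta''$. The entries of $F\theta''$ are i.i.d.\ centered Gaussians, so $\mu=(I-P)F\theta''$ is symmetric and independent of $A\mu$. The second term thus has mean zero, and
\begin{equation}\label{eq:crossB}
\E[(\hat\theta_T-\theta)\Delta^\top]=\frac{\nu\sigma^4}{\nu+2}\,\E[c/R^*]\;\II G^{-1}G_SG^{-1}\II^\top,
\end{equation}
where the expectation is taken first over $w$ and then over $W$.

Next, $e\sim\mathcal N(0,\sigma_S^2(I-P))$ is rotation invariant within a space of dimension $n-d_S$. Therefore
\[
\E[DD^\top\mid R]=\frac R{n-d_S}(G_T-G_TG^{-1}G_T)\preceq\frac{R\,n_Th}{n-d_S}\,G_S=\frac Rc\,G_S.
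\]
For the inequality, every eigenvalue $t$ of $G^{-1/2}G_TG^{-1/2}$ lies in $[0,1]$ and is at most $n_Th$, so $t(1-t)\le n_Th(1-t)$. By \eqref{eq:quad} and $R\le R^*$, the matrix $\E[\Delta\Delta^\top]$ is bounded above by the right side of \eqref{eq:crossB}. Equation \eqref{eq:expand} now gives
\[
\gain(x)\ge\frac{\nu\sigma^4}{\nu+2}\,\E[c/R^*]\,\|X_SG^{-1}x'^\top\|^2.
\]
Applying \eqref{eq:jensen} proves \eqref{eq:main}. The bound is positive if $x'\neq0$ and $X_S$ has rank $d_S$. $\square$

\subsection{Proof of Theorem \ref{thm:cal}}
\textbf{Part (a).}
As in Step 3, we regard $J$ as a uniformly random subset of size $k$. Note that $1\le k<n_S$. Fix $W$, $Y$ and $\zeta$, and write $\E_J$ for the average over $J$. Put $r=R^*$, $p_i=e_i^2/r$ and $q_i=\min\{p_i,\tau/n\}$, so that $\sum_ip_i\le1$. Let $\hat B=\hat B(r)$ and
\[
\tilde M=\frac{G^{-1/2}MG^{-1/2}}{hr}=\sum_{i=1}^np_i(I-N_i),\qquad B=(1+\lambda)I-\sum_{i=1}^nq_iN_i.
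\]
Neither $\tilde M$ nor $B$ depends on $J$. We have $B-\tilde M=(\lambda+1-\sum_ip_i)I+\sum_i(p_i-q_i)N_i$. Since $0\preceq N_i\preceq I$,
\begin{equation}\label{eq:sandwich}
\tilde M+\lambda I\preceq B\preceq\tilde M+(\rho/r)I.
\end{equation}

The map $[\cdot]_+$ is the projection, in Frobenius norm, onto the positive semi-definite cone. This cone contains $B-\lambda I$, so the projection does not increase the distance to that matrix. Taking the trace of \eqref{eq:srs} for the vectorized matrices $q_iN_i$, we obtain
\begin{equation}\label{eq:frob}
\E_J\|\hat B-B\|_F^2\le\E_J\Big\|\frac nk\sum_{j\in J}q_jN_j-\sum_{i=1}^nq_iN_i\Big\|_F^2\le\frac nk\,d_S\sum_{i=1}^nq_i^2\le\frac{d_S\tau}k.
\end{equation}

Let $H=B^{1/2}\hat B^{-1}B^{1/2}$. The symmetric matrix $H-I$ is similar to $\hat B^{-1}(B-\hat B)$, and $\hat B\succeq\lambda I$. The operator norm of $H-I$ is therefore at most $\|\hat B-B\|_F/\lambda$. Using $\tilde M\preceq B$,
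\begin{align*}
2\hat B^{-1}-\hat B^{-1}\tilde M\hat B^{-1}
&\succeq2\hat B^{-1}-\hat B^{-1}B\hat B^{-1}\\
&=B^{-1/2}\big(I-(H-I)^2\big)B^{-1/2}
\succeq\Big(1-\frac{\|\hat B-B\|_F^2}{\lambda^2}\Big)B^{-1}.
\end{align*}
Since $k\ge n_S^{9/10}/2$, we have $d_S\tau/(k\lambda^2)=n_S^{5/6}/(4k)\le\eta$, where $\eta=n_S^{-1/15}/2<1$. By \eqref{eq:K2}, \eqref{eq:frob} and then \eqref{eq:sandwich},
\begin{align*}
\E_J\Big[2K(r)-\frac{n_T}{m-1}K(r)MK(r)\Big]
&\succeq(1-\eta)\frac{m-1}{n_Thr}\,G^{-1/2}B^{-1}G^{-1/2}\\
&\succeq(1-\eta)\frac{m-1}{n_T}\,(M+h\rho G)^{-1}.
\end{align*}
Proposition~\ref{prop:gain} now gives \eqref{eq:cal}.

\textbf{Part (b).}
The rank condition makes $\Sigma=\E[u_iu_i^\top]$ invertible, and $\Omega\succeq\sigma^2\Sigma$. By the law of large numbers, $G/n\to\Sigma$ and $\hat\beta=G^{-1}X^\top Y\to\beta$ in probability. Writing $e_i=\xi_i-u_i^\top(\hat\beta-\beta)$ and using the sixth moments, we obtain, in probability,
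\[
M/n\to\Omega,\qquad R^*/n\to\E\xi_i^2>0,\qquad \frac1n\sum_ie_i^6=O_P(1).
\]
The sixth moments also give $\max_i\|u_i\|^2=o_P(n^{1/3})$, and hence $nh=o_P(n^{1/3})$. For $y\ge0$ and $t>0$ we have $(y-t)_+\le y^3/t^2$. As $n/2\le n_S\le n$, it follows that
\[
\frac\rho n\le\lambda\frac{R^*}n+\frac\zeta n+\frac{n^{-1}\sum_ie_i^6}{\tau^2(R^*/n)^2}=O_P(n^{-1/3}).
\]
Thus $h\rho G/n=(nh)(\rho/n)(G/n)\to0$ in probability.

The smallest eigenvalue of $n\Omega^{1/2}(M+h\rho G)^{-1}\Omega^{1/2}$ is non-negative and tends to one in probability. By Fatou's lemma, its expectation is at least $1-o(1)$. The expectation in \eqref{eq:cal} is therefore at least $(1-o(1))\,x'\Omega^{-1}x'^\top/n$, uniformly in $x$. Finally, $k=o(n_S)$ gives
\[
\frac{(m-n_T)(m-1)}{m\,n_T\,n}=(1-o(1))\frac{n_S}{n_Tn}=(1-o(1))\Big(\frac1{n_T}-\frac1n\Big).\qquad\square
\]

\subsection{Proof of Proposition \ref{prop:sharp}}
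\textbf{Part (a).}
Call an $n\times d_T$ matrix generic if all its $d_T\times d_T$ minors are non-zero. When $n_T=d_T$, assumption (A) makes $W$ generic almost surely. Fix a generic $W^0$. For $y\in\mathbb R^n$, let $\theta(y)=(W_T^0)^{-1}y_T$. If $\theta''(y)\ne0$, let $W(y)$ be obtained from $W^0$ by replacing its unobserved block with
\[
Z_S^0+\frac{(y_S-W_S^0\theta(y))\,\theta''(y)^\top}{\|\theta''(y)\|^2}.
\]
Then $W(y)\theta(y)=y$. Each $d_T\times d_T$ minor of $W(y)$ is a rational function of $y$. It is not identically zero, because $W(y)=W^0$ when $y=W^0\theta$ with $\theta''\ne0$. Hence $W(y)$ is generic for almost every $y$.

Fix such a $y$. Apply the hypothesis with parameter $\theta(y)$ to a uniformly random ordering of the rows of $W(y)$, and sum over the coordinate vectors $x$. The total estimation error of OLS is $c(y)\sigma^2$ for some finite $c(y)$, and the original ordering has probability at least $1/n!$. Define $f(\tilde y)=\tilde\theta(W_T^0,X_S^0,\tilde y)-\theta(\tilde y)$, a function that does not depend on $y$. Then
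\[
\E\|f(y+w)\|^2\le4\,n!\,c(y)\,\sigma^2\longrightarrow0\qquad(\sigma\to0).
\]
Gaussian smoothings of a bounded measurable function converge to it at every Lebesgue point, and hence almost everywhere. Applying this to $\min\{1,\|f\|\}$ shows that $f=0$ almost everywhere. The claim follows because $Y$ has a density given $W$.

\textbf{Part (b).}
Let $\kappa=x(W_T^\top W_T)^{-1}x^\top$ and $b=(W_T^\top W_T)^{-1}x^\top/\kappa$. Choose $\theta_0$ with $\theta_0''\ne0$, and put $\theta_t=\theta_0+tb$. For all but at most one $t$ we have $\theta_t''\ne0$, and we may take
\[
\Gamma=-\theta_t'\theta_t''^\top/\|\theta_t''\|^2,\qquad\Psi=I/\|\theta_t''\|^2.
\]
The labels are then independent, with $Y_T\sim\mathcal N(W_T\theta_t,\sigma^2I)$ and $Y_S\sim\mathcal N(0,(1+\sigma^2)I)$. Consider this family of laws for all real $t$. The statistic $\hat t=x(\hat\theta_T-\theta_0)\sim\mathcal N(t,\sigma^2\kappa)$ is sufficient.

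By hypothesis, $\tilde t=x(\tilde\theta-\theta_0)$ has mean squared error at most $\sigma^2\kappa$ for all but one $t$. By Fatou's lemma, this holds for every $t$. Suppose that $\tilde t\ne\hat t$ with positive probability. The laws are equivalent, so by strict convexity $(\tilde t+\hat t)/2$ has error strictly below $\sigma^2\kappa$ for every $t$. So does its conditional expectation given $\hat t$. This contradicts the admissibility of a scalar Gaussian observation for its mean under squared loss \citep{blyth}.

\textbf{Part (c).}
In this family $\Omega=\sigma_S^2I$, with $\sigma_S^2=\sigma^2+\|\theta''\|^2$. Put
\[
a=\frac{\sigma^2}{n_T},\qquad b=\frac{\|\theta''\|^2}{n_T},\qquad c=\frac{\sigma_S^2}{n_S},\qquad\kappa=\frac b{b+c}.
\]
Consider the submodel $\theta'=t\,x'^\top$ and $\Gamma=-\kappa t\,x'^\top\theta''^\top/\|\theta''\|^2$, in which $x\theta=t$. The target labels, the new inputs of the target and the source labels contribute, respectively, the three terms of the Fisher information
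\[
\mathcal I=\frac1a+\frac{\kappa^2}b+\frac{(1-\kappa)^2}c=\frac1a+\frac1{b+c}.
\]
This does not depend on $t$, and $1/\mathcal I=a-a^2/(a+b+c)=\sigma^2/n_T-\gain^*(x)$.

The van Trees inequality \citep{gl}, with the prior density $\delta^{-1}\cos^2(\pi t/(2\delta))$ on $[-\delta,\delta]$, states that every estimator of $t$ has average squared error at least $(\mathcal I+\pi^2/\delta^2)^{-1}$. Taking $\delta=n_T^{-1/4}$ and using $\mathcal I\ge n_T/\sigma^2$, we obtain
\[
\sup_{|t|\le\delta}\E(x\tilde\theta-t)^2\ge\frac{\sigma^2}{n_T}-\gain^*(x)-\pi^2\sigma^4n_T^{-3/2}.
\]

The matrix $(W_T^\top W_T)^{-1}$ is inverse Wishart. Its mean is the precision matrix of a row divided by $n_T-d_T-1$, and the upper left block of that precision matrix is $I+\Gamma\Gamma^\top$. For $|t|\le\delta$, the error of OLS is therefore
\[
\E(x\hat\theta_T-t)^2=\frac{\sigma^2(1+\kappa^2t^2/\|\theta''\|^2)}{n_T-d_T-1}\le\frac{\sigma^2}{n_T}+c_1n_T^{-3/2},
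\]
where $c_1$ depends only on $\sigma$, $\theta''$ and $d_T$. Subtracting the two bounds proves the claim. $\square$

\end{document}
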